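\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}

\title{Identifying Observation Noise in Markov Decision Processes:\\ Exact Conditions and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $n$-state Markov decision process with known dynamics whose state is observed through an unknown confusion matrix. Afsharrad and Lall proposed a sufficient condition for identifying a symmetric confusion matrix from pairs of observations, and asked whether any method can do better. We solve the identification problem whenever some linear combination of the transition matrices is invertible, with no symmetry, rank or separation assumption on the noise. Every confusion matrix is identifiable if and only if no two distinct sets of states have indicator processes with the same law. In that case windows of $2n-1$ observations suffice, and one trajectory of length $T$ gives error $O(T^{-1/(4n-2)})$ uniformly over all confusion matrices. The same algorithm attains $O(T^{-1/(4(n-r)+2)})$ when $r$ rows are separated. The window length and all of these exponents are optimal in the worst case, for every $n$. We also determine exactly when the second-order equations suffice, which shows that the condition proposed earlier fails for every $n\ge3$.
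\end{abstract}

\section{Introduction}

In many applications of Markov decision processes (MDPs), the dynamics are well understood but the sensor or classifier that reports the state is not. Its errors are described by a confusion matrix $C$, which must be calibrated without access to the true state. Afsharrad and Lall \cite{AL} estimate $C$ by repeating an action and recording consecutive pairs of observations. They characterize uniqueness for two states, and state a sufficient condition for $n$ states and symmetric $C$. They leave open the general identifiability problem, and whether any algorithm can improve on their second-order method.

Related results are known for hidden Markov models and partially observed MDPs. With an invertible, ergodic transition matrix, a model is identifiable up to relabeling if its emission laws are linearly independent \cite{GCR}, or merely distinct \cite{AHL}. Shaw et al.\ \cite{Shaw} allow equal emission laws and recover the model up to a partition of the states, assuming that its Hankel matrix has rank $n$. Zhang et al.\ \cite{Zhang} obtain nearly parametric rates under lower bounds on singular values of one-step or multi-step observation matrices. Abraham, Gassiat and Naulet \cite{AGN} find minimax rates near degeneracy for two states. Pham et al.\ \cite{Pham} treat any number of Gaussian emissions, with bounds that carry sharp negative powers of the separation between the centers. These works must also learn the dynamics. None of them determines which known dynamics identify every $C$, or gives a rate that is uniform in $C$ for general $n$.

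We do both. First, we show that the second-order equations identify every $C$ only when single observations already do. Next, we introduce a higher-order method that succeeds whenever any algorithm does, and we characterize this situation by a finite test on subsets of states. Finally, we prove that the order and the rates of the method are optimal in the worst case. The exponents are those found by Heinrich and Kahn \cite{HK} for finite mixtures with independent data. Our main tool is a quantitative form of the classical dimension argument by which two $n$-state models that agree on windows of length $2n-1$ agree on all windows \cite{Gilbert,Tzeng}.

\section{Problem Formulation}

The state set is $S=\{1,\dots,n\}$ with $n\ge2$, and $A$ is a set of $m$ actions. Let $\calP_n$ be the set of $n\times n$ stochastic matrices. Each action has a known irreducible transition matrix $P(a)\in\calP_n$, with stationary distribution $\pi^a>0$. Action $a_t$ moves the state from $s_{t-1}$ to $s_t$. The observation $\tilde s_t$ is then drawn, with fresh randomness, from row $s_t$ of an unknown $C\in\calP_n$. As in \cite{AL}, rewards are not used. We write $C_i$ for the $i$th \emph{row} of $C$, $e_i$ for a standard basis vector, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\max}$ for the largest absolute entry.

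An \emph{experiment} of length $\ell$ is a sequence $\ba=(a_0,a_1,\dots,a_\ell)$: the state $s_0$ has law $\pi^{a_0}$, and $a_1,\dots,a_\ell$ are played. The probability of observing $\bj=(j_1,\dots,j_\ell)$ is
\[
F_C(\ba,\bj)=(\pi^{a_0})^\top P(a_1)D_{j_1}\cdots P(a_\ell)D_{j_\ell}\one,
\qquad D_j=\diag(C_{1j},\dots,C_{nj}).
\]
For $X\in\calP_n$, put
\[
\Delta_\ell(C,X)=\max_{\ba\in A^{\ell+1}}\sum_{\bj\in S^\ell}|F_C(\ba,\bj)-F_X(\ba,\bj)|,
\qquad \Delta=\Delta_{2n-1}.
\]
Taking marginals shows that $\Delta_\ell$ is nondecreasing in $\ell$. We call $\Delta_\ell(C,X)=0$ the \emph{equations of order $\ell$} for the unknown $X$.

An \emph{algorithm} chooses actions, possibly adaptively and at random, and outputs $\hat C$ after $T$ steps. It is \emph{consistent} if $\hat C\to C$ in probability for every $C\in\calP_n$ and every law of $s_0$. For $\calC\subseteq\calP_n$, the minimax risk is
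\[
\Risk_T(\calC)=\inf_{\text{algorithms}}\ \sup_{C\in\calC,\ \text{law of }s_0}\E\|\hat C-C\|_{\max}.
\]
Our lower bounds hold even when $s_0$ is known to have law $\pi^a$. For $1\le r\le n$ and $\gamma>0$, let $\calC_{r,\gamma}$ consist of the matrices having $r$ rows at pairwise Euclidean distance at least $\gamma$, and let
\[
q_r=2(n-r)+1.
\]
The case $r=1$ is no restriction: $\calC_{1,\gamma}=\calP_n$ and $q_1=2n-1$.

The main theorem uses one assumption on the dynamics:
\begin{equation}\tag{N}\label{N}
\text{some real linear combination of the matrices }P(a)\text{ is invertible.}
\end{equation}
One invertible action is enough. Examples are an action that leaves each state unchanged with probability above $1/2$, and one obtained by sampling a continuous-time chain.

\section{Main Results}

\subsection{The Reach of the Second-Order Method}

Let $M_a=\diag(\pi^a)P(a)$. The method of \cite{AL} uses the experiments $(a,a,a)$ and solves
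\begin{equation}\label{eq:second}
X^\top M_aX=C^\top M_aC,\qquad a\in A.
\end{equation}
In \cite{AL} the right side is written as $\diag(X^\top\pi^a)Q^a$, where $Q^a$ is the observed transition matrix. The two forms are equivalent whenever $Q^a$ is defined. Indeed, $Q^a$ is then irreducible, and either form forces $X^\top\pi^a$ to be its stationary distribution $C^\top\pi^a$.

\begin{theorem}\label{thm:second}
\begin{enumerate}[label=(\alph*)]
\item System \eqref{eq:second} has a unique solution in $\calP_n$ for every $C\in\calP_n$ if and only if the vectors $\pi^a$ span $\R^n$.
\item It has a unique symmetric solution in $\calP_n$ for every symmetric $C\in\calP_n$ if and only if the vectors $\pi^a$ together with $\one$ span $\R^n$.
\end{enumerate}
\end{theorem}

See Section \ref{pf:second} for the proof. For $n=2$, part (a) is the criterion of \cite[Theorem 2]{AL}. For general $n$, \cite[Theorem 3]{AL} asserts uniqueness for symmetric $C$ provided that $\pi^a(B)=\sum_{i\in B}\pi^a_i$ is nonconstant in $a$ for every nonempty proper subset $B$. This assertion is false for every $n\ge3$. Take two actions with
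\[
\pi^1=\tfrac1n(1,\dots,1)^\top,\qquad \pi^2=\tfrac1{n+1}(2,1,\dots,1)^\top.
\]
The hypothesis holds because $\frac{k}{n+1}<\frac kn<\frac{k+1}{n+1}$ for $0<k<n$, but the span in part (b) has dimension two. The argument in \cite{AL} merges states into two superstates. In general, merging produces neither a Markov chain nor a confusion matrix that is independent of the action.

\subsection{The Higher-Order Method}

Longer windows determine the law of the hidden sequence of \emph{rows} $C_{s_1},C_{s_2},\dots$. They do so stably, even when rows coincide or nearly coincide.

\begin{theorem}\label{thm:stable}
Assume \eqref{N}. Let $C\in\calC_{r,\gamma}$ and $X\in\calP_n$, and let $f_1,\dots,f_\ell:\R^n\to[0,1]$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. In every experiment of length $\ell$,
\begin{equation}\label{eq:stable}
\Big|\E\prod_{t=1}^\ell f_t(C_{s_t})-\E\prod_{t=1}^\ell f_t(X_{s_t})\Big|\le K\Lambda\,\Delta(C,X)^{1/q_r},
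\end{equation}
where $K$ depends only on the dynamics, $\gamma$ and $\ell$.
\end{theorem}

See Section \ref{pf:stable} for the proof. The case $\Delta=0$ describes every ambiguity that the data can leave.

\begin{corollary}\label{cor:fibre}
Assume \eqref{N}. Then $X$ solves the equations of order $2n-1$ if and only if $(X_{s_t})_{t\ge1}$ and $(C_{s_t})_{t\ge1}$ have the same law in every experiment. Each solution has the same set of rows as $C$, so there are finitely many solutions. When $s_0\sim\pi^a$, no algorithm can distinguish them from $C$.
\end{corollary}

Call two distinct subsets $B,B'\subseteq S$ \emph{twins} if the binary sequences $(\one_B(s_t))_{t\ge1}$ and $(\one_{B'}(s_t))_{t\ge1}$ have the same law in every experiment. This is a property of the known dynamics, and it is enough to check it on experiments of length $2n-1$. It keeps the idea from \cite{AL} of testing two-block partitions, but compares two partitions with each other. Our main theorem follows.

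\begin{theorem}\label{thm:main}
Assume \eqref{N}. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are no twins.
\item For every $C\in\calP_n$, the equations of order $2n-1$ have the unique solution $X=C$.
\item A consistent algorithm exists.
\end{enumerate}
When these hold, for all $r$ and $\gamma$, all $C\in\calC_{r,\gamma}$ and all $X\in\calP_n$,
\begin{equation}\label{eq:inverse}
\|C-X\|_{\max}\le K\,\Delta(C,X)^{1/q_r}.
\end{equation}
Moreover, for $T\ge3n$ and any law of $s_0$, the algorithm below satisfies
\begin{equation}\label{eq:rate}
\E\|\hat C-C\|_{\max}\le K\,T^{-1/(4(n-r)+2)}.
\end{equation}
Here $K$ depends only on the dynamics and $\gamma$. In particular, $\Risk_T(\calP_n)=O(T^{-1/(4n-2)})$.
\end{theorem}

See Section \ref{pf:main} for the proofs of Corollary \ref{cor:fibre} and Theorem \ref{thm:main}. To describe the algorithm, let $L=2n-1$, let $\chi_a$ be the characteristic polynomial of $P(a)$, and define
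\[
h^a(x)=\sum_{k=0}^{n-1}h^a_kx^k=\frac{\chi_a(x)}{(x-1)\chi_a'(1)}.
\]
Irreducibility gives $\chi_a'(1)\ne0$. Run $\lfloor T/(3n)\rfloor$ consecutive blocks of the following form.
\begin{enumerate}
\item Draw $\ba\in A^{L+1}$ and $k\in\{0,\dots,n-1\}$ uniformly and independently.
\item Play $a_0$ exactly $k$ times. Then play $a_1,\dots,a_L$ and record the resulting $L$ observations $\bj$.
\item Form the array $U$ that equals $nm^{L+1}h^{a_0}_k$ at $(\ba,\bj)$ and zero elsewhere.
\end{enumerate}
Let $\hat F$ be the average of the arrays $U$. Output a minimizer $\hat C$ over $X\in\calP_n$ of
\[
\|\hat F-F_X\|_*=\max_{\ba}\sum_{\bj}|\hat F(\ba,\bj)-F_X(\ba,\bj)|.
\]
The algorithm does not use $r$ or $\gamma$, and it never waits for the chain to mix.

Like the condition in \cite{AL}, the next criterion involves only stationary masses of subsets. It is the weakest sufficient condition on the stationary distributions, and a single action can satisfy it.

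\begin{corollary}\label{cor:sums}
Assume \eqref{N}, and suppose that for every two distinct subsets $B,B'$ some action has $\pi^a(B)\ne\pi^a(B')$. Then all conclusions of Theorem \ref{thm:main} hold. Conversely, any positive distributions $\pi^a$ that violate this condition are stationary for positive invertible transition matrices that admit no consistent algorithm.
\end{corollary}

\subsection{Optimality}

For each $n$, a single system shows that neither the order nor any of the exponents in Theorem \ref{thm:main} can be improved.

\begin{theorem}\label{thm:lower}
Let $\pi$ be a distribution whose $2^n$ subset sums are distinct, such as $\pi_i=2^{i-1}/(2^n-1)$. The system with the single transition matrix $P=\frac12(I+\one\pi^\top)$ satisfies \eqref{N} and has no twins. For this system:
\begin{enumerate}[label=(\alph*)]
\item there are $C\ne X$ with $\Delta_{2n-2}(C,X)=0$;
\item for all $1\le r\le n$, $0<\gamma\le1/2$ and $T\ge1$,
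\[
\Risk_T(\calC_{r,\gamma})\ge\tfrac1{16}(20T)^{-1/(4(n-r)+2)}.
\]
\end{enumerate}
\end{theorem}

See Section \ref{pf:lower} for the proofs of Corollary \ref{cor:sums} and Theorem \ref{thm:lower}. Other systems can be easier. Under a mixing condition, however, no system has a rate strictly between $T^{-1/2}$ and $T^{-1/6}$. Let $V\subseteq\R^n$ be the span of the laws of $s_\ell$ over all experiments of all lengths $\ell$.

\begin{theorem}\label{thm:gap}
\begin{enumerate}[label=(\alph*)]
\item If $V=\R^n$, then $\Risk_T(\calP_n)=\Theta(T^{-1/2})$.
\item If $V\ne\R^n$, and any two rows of each $P(a)$ have intersecting supports, then $\Risk_T(\calP_n)=\Omega(T^{-1/6})$.
\end{enumerate}
\end{theorem}

See Section \ref{pf:gap} for the proof.

\section{Proofs}

We write $x\lesssim y$ if $x\le Ky$ for a constant $K$ that depends only on the dynamics, $\gamma$ and, in Section \ref{pf:stable}, $\ell$. Constants never depend on $C$, $X$ or $T$.

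\subsection{Proof of Theorem \ref{thm:second}}\label{pf:second}

We have $M_a\one=M_a^\top\one=\pi^a$. Multiplying \eqref{eq:second} by $\one$ gives $(X-C)^\top\pi^a=0$. If $X$ and $C$ are symmetric, then also $(X-C)^\top\one=0$. This proves sufficiency in both parts.

For necessity, choose $d\ne0$ orthogonal to the span in question, and $v\ne0$ orthogonal to $\one$. In part (b) take $v=d$. For small $\epsilon>0$, the matrices $C^\pm=\frac1n\one\one^\top\pm\epsilon dv^\top$ are distinct, positive and stochastic, and in part (b) they are symmetric. Since $d^\top\pi^a=0$,
\[
(C^\pm)^\top M_aC^\pm=n^{-2}\one\one^\top+\epsilon^2(d^\top M_ad)\,vv^\top,
\]
which does not depend on the sign. \qed

\subsection{Proof of Theorem \ref{thm:stable}}\label{pf:stable}

We place the two models side by side in dimension $N=2n$. Let $z_1,\dots,z_N$ be the rows of $C$ followed by the rows of $X$, and set
\[
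\bP_a=\begin{bmatrix}P(a)&0\\0&P(a)\end{bmatrix},\qquad
\alpha_a=\begin{bmatrix}\pi^a\\-\pi^a\end{bmatrix},\qquad
Z_f=\diag\big(f(z_1),\dots,f(z_N)\big).
\]
Write $Z_j$ for $Z_f$ when $f$ is the $j$th coordinate, so that $\sum_jZ_j=I$. Let $\calG=\{\bP_aZ_j:a\in A,\ j\in S\}$, and let $\calG^\top$ be the set of transposes. All these matrices have norm at most $\sqrt n$. Abbreviate $\Delta=\Delta(C,X)\le2$ and $q=q_r$. By the definition of $\Delta$,
\begin{equation}\label{eq:words}
|\alpha_a^\top G_1\cdots G_k\one|\le\Delta\qquad(a\in A,\ G_i\in\calG,\ 0\le k\le N-1).
\end{equation}
We will find a subspace that contains $\one$, is almost invariant under $\calG$, and is almost orthogonal to every $\alpha_a$.

\paragraph{Almost invariant subspaces.}
For a subspace $W$ with orthogonal projector $\Pi$, define the seminorm $\rho_W(M)=\|(I-\Pi)M\Pi\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Then $\rho_W(I)=0$. Inserting $\Pi+(I-\Pi)$ between two factors gives
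\begin{equation}\label{eq:leibniz}
\rho_W(MM')\le\rho_W(M)\|M'\|+\|M\|\rho_W(M').
\end{equation}

\begin{lemma}\label{lem:lip}
If $\rho_W(G)\le\tau$ for all $G\in\calG$, then $\rho_W(\bP_a)\lesssim\tau$, and $\rho_W(Z_f)\lesssim\Lambda\tau$ for every $\Lambda$-Lipschitz $f$. The bound on $\rho_W(Z_f)$ also holds if the hypothesis is made for $\calG^\top$ instead.
\end{lemma}

\begin{proof}
The first bound follows from $\bP_a=\sum_j\bP_aZ_j$. Next we isolate $Z_j$ by inverting the dynamics, as is done in spectral methods \cite{HKZ,Shaw}. By \eqref{N}, fix an invertible $R=\sum_ac_a\bP_a$. Then $\rho_W(R)\lesssim\tau$ and $\rho_W(RZ_j)\lesssim\tau$. By the Cayley--Hamilton theorem, $R^{-1}$ is a fixed polynomial in $R$. Hence \eqref{eq:leibniz} gives $\rho_W(R^{-1})\lesssim\tau$, and then $\rho_W(Z_j)\lesssim\tau$. For $\calG^\top$, the same argument applies to $Z_j=(Z_jR^\top)(R^\top)^{-1}$.

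The commutator $Z_f\Pi-\Pi Z_f$ is the difference of $(I-\Pi)Z_f\Pi$ and its transpose, and these two matrices are orthogonal in the Frobenius inner product. The standard entrywise commutator estimate therefore gives
\[
2\rho_W(Z_f)^2=\sum_{i,k}\Pi_{ik}^2\big(f(z_i)-f(z_k)\big)^2
\le\Lambda^2\sum_{i,k}\Pi_{ik}^2\|z_i-z_k\|^2
=2\Lambda^2\sum_j\rho_W(Z_j)^2.\qedhere
\]
\end{proof}

\paragraph{Two chains of subspaces.}
Fix an action $a_*$. Let $(\calH,v)$ be either $(\calG,\one)$ or $(\calG^\top,\alpha_{a_*})$. Start from $W_1=\R v$. Given $W_k$, with projector $\Pi_k$, put
\[
\tau_k=\max_{H\in\calH}\rho_{W_k}(H)\lesssim1.
\]
Stop if $\tau_k=0$. Otherwise choose $H\in\calH$ and a unit vector $u\in W_k$ with $\|(I-\Pi_k)Hu\|\ge\tau_k/\sqrt N$, and let $W_{k+1}=W_k+\R Hu$. Thus $\dim W_k=k$.

\begin{lemma}\label{lem:chain}
Both chains have the following properties.
\begin{enumerate}[label=(\roman*)]
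\item Every unit vector in $W_k$ is a linear combination of vectors $H_1\cdots H_iv$, with $0\le i\le k-1$ and $H_1,\dots,H_i\in\calH$, whose coefficients have absolute sum $\lesssim(\tau_1\cdots\tau_{k-1})^{-1}$.
\item For $k<r$ we have $\tau_k\gtrsim1$. In particular, the chain reaches $W_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call the absolute sum of the coefficients the cost. Unit vectors in $W_1$ cost $1/\|v\|\lesssim1$. Suppose that unit vectors in $W_k$ cost at most $b_k$. Allowing products with one more factor, $Hu$ costs at most $b_k$, and $\Pi_kHu$ costs at most $\sqrt n\,b_k$. The unit vector along $(I-\Pi_k)Hu$ therefore costs at most $(1+\sqrt n)\sqrt N\,b_k/\tau_k$. Decomposing a unit vector of $W_{k+1}$ orthogonally and using $\tau_k\lesssim1$, we can take $b_{k+1}\lesssim b_k/\tau_k$. There are fewer than $N$ steps.

(ii) Let $z_{i_1},\dots,z_{i_r}$ be $\gamma$-separated rows of $C$, and put $g_p(z)=\max\{0,1-2\|z-z_{i_p}\|/\gamma\}$ for $1\le p\le r$. The vectors $Z_{g_p}v$ have disjoint supports, and $\|Z_{g_p}v\|\ge|v_{i_p}|\gtrsim1$. Since $v\in W_k$, Lemma \ref{lem:lip} shows that each is at distance $\lesssim\tau_k$ from $W_k$. Normalizing gives $r$ orthonormal vectors at distance $\lesssim\tau_k$ from $W_k$. The squared distances of $r$ orthonormal vectors from a $k$-dimensional subspace sum to at least $r-k\ge1$. Hence $\tau_k\gtrsim1$.
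\end{proof}

\paragraph{Choosing the subspace.}
From now on $W_k$ and $\tau_k$ refer to the chain for $(\calG,\one)$, and $W'_r$ is the $r$th space of the other chain. We claim that, for a suitable constant $K_0\ge1$,
\begin{equation}\label{eq:small}
\tau_k\le\theta:=(K_0\Delta)^{1/q}\qquad\text{for some }k\text{ with }r\le k\le N-r.
\end{equation}
If the chain stops at some $k\le N-r$, then $\tau_k=0$ and $k\ge r$, so the claim holds. Otherwise $W_{N-r+1}$ exists. By counting dimensions, it shares a unit vector $u$ with $W'_r$. In $u^\top u$, expand the left factor in the transposed chain and the right factor in the first chain, using Lemma \ref{lem:chain}. Each resulting term has the form in \eqref{eq:words}, with at most $(r-1)+(N-r)=N-1$ matrices. Hence
\[
1=u^\top u\lesssim\frac{\Delta}{\tau_r\tau_{r+1}\cdots\tau_{N-r}}.
\]
The denominator has $N-2r+1=q$ factors, which proves \eqref{eq:small}.

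Take the least $k$ satisfying \eqref{eq:small}, and let $W=W_k$, with projector $\Pi$. For every action $a$ and every unit vector $u\in W$,
\begin{equation}\label{eq:orth}
|\alpha_a^\top u|\lesssim\frac{\Delta}{\tau_r\cdots\tau_{k-1}}\lesssim\theta.
\end{equation}
The first inequality follows from Lemma \ref{lem:chain} and \eqref{eq:words}. The second is trivial if $\Delta=0$. If $\Delta>0$, the $k-r\le q-1$ factors in the denominator all exceed $\theta$. The quotient is then at most $\theta^{q-(k-r)}$, and $\theta\lesssim1$.

\paragraph{Completing the proof.}
Let $Y=\bP_{a_1}Z_{f_1}\cdots\bP_{a_\ell}Z_{f_\ell}$. Since $\|Z_{f_t}\|\le1$, we have $\|Y\|\lesssim1$. Lemma \ref{lem:lip} and \eqref{eq:leibniz} give $\rho_W(Y)\lesssim\Lambda\theta$. The left side of \eqref{eq:stable} equals $|\alpha_{a_0}^\top Y\one|$. As $\one\in W$, \eqref{eq:orth} yields
\[
|\alpha_{a_0}^\top Y\one|\le|\alpha_{a_0}^\top\Pi Y\one|+\|\alpha_{a_0}\|\,\rho_W(Y)\,\|\one\|\lesssim\theta+\Lambda\theta.
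\]
This proves \eqref{eq:stable}. \qed

\subsection{Proofs of Corollary \ref{cor:fibre} and Theorem \ref{thm:main}}\label{pf:main}

\paragraph{Corollary \ref{cor:fibre}.}
Suppose $\Delta(C,X)=0$. On the finite set of rows of $C$ and $X$, the indicator of any one point extends to a Lipschitz function with values in $[0,1]$. Theorem \ref{thm:stable} with $r=1$ thus shows that the two row processes have the same law. Conversely, equality of these laws gives $F_C=F_X$ at every length, because $F_C(\ba,\bj)=\E\prod_tC_{s_tj_t}$.

In the experiment $(a,a)$, the state $s_1$ has full support, so the two sets of rows coincide. Finally, under any algorithm started from $\pi^{a_0}$, the probability of a history of actions and observations is $F_C(\ba,\bj)$ times a factor that does not depend on $C$. The history therefore has the same law under $C$ and $X$. \qed

\paragraph{Necessity of (a).}
For $B\subseteq S$, let $C^B$ have row $e_1^\top$ at the states in $B$ and row $e_2^\top$ elsewhere. By Corollary \ref{cor:fibre}, distinct sets $B,B'$ are twins exactly when $\Delta(C^B,C^{B'})=0$, and then no algorithm distinguishes $C^B$ from $C^{B'}$. So each of (b) and (c) implies (a). It remains to derive \eqref{eq:inverse} and \eqref{eq:rate} from (a), since with $r=1$ they imply (b) and (c).

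\paragraph{The inverse bound.}
By (a), the constant $\kappa=\min_{B\ne B'}\Delta(C^B,C^{B'})$ is positive. It depends only on the dynamics. Suppose $\delta=\|C-X\|_{\max}=|C_{ij}-X_{ij}|>0$. The $2n$ entries in the $j$th columns of $C$ and $X$ cut the interval between $C_{ij}$ and $X_{ij}$ into at most $2n-1$ pieces. Thus it has a subinterval $(x,x+g)$ that contains none of these entries, with $\delta/(2n-1)\le g\le1$. Define
\[
f(z)=\min\{1,\max\{0,(e_j^\top z-x)/g\}\}.
\]
This function is $(1/g)$-Lipschitz, and it equals $0$ or $1$ on every row of $C$ and $X$. Hence $f(C_s)=\one_B(s)$ and $f(X_s)=\one_{B'}(s)$ for some subsets $B,B'$. They are distinct, because exactly one of them contains $i$. Apply Theorem \ref{thm:stable} with $\ell=2n-1$ and sum over the choices $f_t\in\{f,1-f\}$. We obtain
\[
\kappa\le\Delta(C^B,C^{B'})\lesssim g^{-1}\Delta(C,X)^{1/q_r},
\]
which gives \eqref{eq:inverse}.

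\paragraph{The rate.}
By Cayley--Hamilton, $h^a(P(a))(P(a)-I)=0$, so each row of $h^a(P(a))$ is a multiple of $(\pi^a)^\top$. Each row sums to $h^a(1)=1$. Therefore $h^a(P(a))=\one(\pi^a)^\top$.

A block takes at most $3n-2$ steps. Condition on everything before the block, including the hidden state $s$ in which it starts. Then
\[
\E[U(\ba,\bj)\mid\text{past}]=\sum_{k=0}^{n-1}h^{a_0}_k\,e_s^\top P(a_0)^kP(a_1)D_{j_1}\cdots P(a_L)D_{j_L}\one=F_C(\ba,\bj).
\]
The arrays $U-F_C$ are thus bounded martingale differences. Each entry of $\hat F-F_C$ has second moment $\lesssim1/T$, so $\E\|\hat F-F_C\|_*\lesssim T^{-1/2}$. By the choice of $\hat C$ and the triangle inequality,
\begin{equation}\label{eq:fit}
\E\,\Delta(C,\hat C)\le2\,\E\|\hat F-F_C\|_*\lesssim T^{-1/2}.
\end{equation}
This step uses neither \eqref{N} nor (a). Combining \eqref{eq:fit} with \eqref{eq:inverse} and Jensen's inequality proves \eqref{eq:rate}. \qed

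\subsection{Proofs of Corollary \ref{cor:sums} and Theorem \ref{thm:lower}}\label{pf:lower}

The experiment $(a,a)$ shows that twins satisfy $\pi^a(B)=\pi^a(B')$ for all $a$. This proves the first part of Corollary \ref{cor:sums}. For the converse, take $P(a)=\frac12(I+\one(\pi^a)^\top)$. This matrix is positive and has eigenvalues $1$ and $1/2$. At each step a fair coin decides whether the state is kept or redrawn from $\pi^a$. The law of $(\one_B(s_t))$ therefore depends on $B$ only through the numbers $\pi^a(B)$, and a pair violating the condition is a pair of twins. This proves Corollary \ref{cor:sums}. It also shows that the system in Theorem \ref{thm:lower} satisfies \eqref{N} and has no twins.

The lower bounds use moment matching, as for mixtures \cite{Teicher,HK,WY}. Here the weights are fixed by the known dynamics, so we match moments by a reflection. Let $p=n-r+1$ and $q=q_r=2p-1$. For $d\in\R^p$, put
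\[
\mu_k(d)=\sum_{i\le p}w_id_i^k,\qquad w_i=\frac{\pi_i}{\pi_1+\dots+\pi_p}.
\]
The Borsuk--Ulam theorem states that every odd continuous map from the unit sphere of $\R^p$ to $\R^{p-1}$ has a zero. Apply it to $(\mu_1,\mu_3,\dots,\mu_{2p-3})$, or take $d=1$ if $p=1$. After rescaling, we have $\max_i|d_i|=1$ and $\mu_k(d)=0$ for all odd $k<q$. For $0<\epsilon\le1/4$, define
\begin{equation}\label{eq:pair}
C_i^\pm=\frac{1\pm\epsilon d_i}{2}\,e_1^\top+\frac{1\mp\epsilon d_i}{2}\,e_2^\top\quad(i\le p),
\qquad C_i^\pm=e_i^\top\quad(i>p).
\end{equation}
Then $\|C^+-C^-\|_{\max}=\epsilon$. Rows $p,\dots,n$ are at pairwise distance at least $3\sqrt2/8>1/2$, so $C^\pm\in\calC_{r,\gamma}$.

Start the chain from $\pi$, and cut $s_1,s_2,\dots$ at the times when the state is redrawn. The resulting runs are independent and identically distributed. A run has length $\ell\ge1$ with probability $2^{-\ell}$, and its state is independent of its length and has law $\pi$. If that state exceeds $p$, the two models give the same observations. Otherwise, code the observations $1,2$ as $y_t=1,-1$. Given this event and the length $\ell$, the density of $y$ relative to the uniform law on $\{-1,1\}^\ell$ is
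\[
\phi_\pm(y)=\sum_{i\le p}w_i\prod_{t=1}^\ell(1\pm\epsilon d_iy_t)
=\sum_{J\subseteq\{1,\dots,\ell\}}(\pm\epsilon)^{|J|}\mu_{|J|}(d)\prod_{t\in J}y_t.
\]
The terms with $|J|<q$ do not depend on the sign. For $r=1$ we have $q=2n-1$. Conditioning on the redraw times then shows that the first $2n-2$ observations have the same law under $C^+$ and $C^-$. This proves (a).

For (b), the monomials $\prod_{t\in J}y_t$ are orthonormal, and $\phi_-\ge(3/4)^\ell$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
\mathrm{KL}(\phi_+\,\|\,\phi_-)\le4\Big(\frac43\Big)^{\ell}\sum_{k\ge q}\binom\ell k\epsilon^{2k}
\le4(4\epsilon)^{2q}\Big(\frac{17}{12}\Big)^{\ell},
\]
where we used $\epsilon^{2k}\le(4\epsilon)^{2q}16^{-k}$ for $k\ge q$. By convexity, the divergence for one run is at most
\[
4(4\epsilon)^{2q}\sum_{\ell\ge1}(17/24)^\ell<10(4\epsilon)^{2q}.
\]
The first $T$ observations are a function of the observations in the first $T$ runs. With $4\epsilon=(20T)^{-1/(2q)}$, their divergence is therefore at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound now gives, for every estimator,
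\[
\max_\pm\E_\pm\|\hat C-C^\pm\|_{\max}\ge\frac\epsilon2\,(1-\mathrm{TV})\ge\frac\epsilon4=\frac1{16}(20T)^{-1/(2q)}.
\]
This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:gap}}\label{pf:gap}

(a) The span generated by experiments of length at most $\ell$ grows strictly with $\ell$ until it stabilizes. So $V=\R^n$ has a basis of state laws $\nu$ from experiments of length at most $n$. In such an experiment the last observation has law $C^\top\nu$. Hence $\|C-X\|_{\max}\lesssim\Delta(C,X)$, and \eqref{eq:fit} gives the upper bound. Matrices with identical rows produce independent observations, so the lower bound follows from the one for estimating a Bernoulli parameter.

(b) Choose $d\perp V$ with $\max_i|d_i|=1$, define $C^\pm$ by \eqref{eq:pair} with $p=n$, and start from some $\pi^a$. Fix a history, with observations coded as $y_t=\pm1$. Let the row vector $b_t^\pm$ be the law of $s_t$ under $C^\pm$, given $a_1,\dots,a_t$ and $y_1,\dots,y_{t-1}$. Let $b_t^0=(\pi^a)^\top P(a_1)\cdots P(a_t)$. Then $b_t^0d=0$ and $b_1^\pm=b_1^0$. By Bayes' rule,
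\[
b_{t+1}^\pm=\Big(b_t^\pm\pm\frac{\epsilon y_t\,\psi(b_t^\pm)}{1\pm\epsilon y_t\,b_t^\pm d}\Big)P(a_{t+1}),
\qquad\psi(b)_i=b_i(d_i-bd).
\]
On the simplex, $\psi$ is bounded and Lipschitz, and its entries sum to zero. The support condition says that the Dobrushin coefficient $\beta=\frac12\max_{a,i,k}\|P(a)_i-P(a)_k\|_1$ is less than $1$. Every row vector $x$ with zero sum satisfies $\|xP(a)\|_1\le\beta\|x\|_1$. It follows that $\|b_t^\pm-b_t^0\|_1\lesssim\epsilon$, uniformly in $t$ and in the history.

Now put $x_t=b_t^++b_t^--2b_t^0$. The two correction terms in the recursion add up to
\[
\epsilon y_t\big(\psi(b_t^+)-\psi(b_t^-)\big)+O(\epsilon^2)=O(\epsilon^2).
\]
Thus $\|x_{t+1}\|_1\le\beta\|x_t\|_1+O(\epsilon^2)$, and so $\|x_t\|_1\lesssim\epsilon^2$. The conditional means of $y_t$ in the two models are $\epsilon b_t^+d$ and $-\epsilon b_t^-d$. They lie in $[-1/4,1/4]$ and differ by $\epsilon x_td=O(\epsilon^3)$. By the chain rule, the laws of the full history under any algorithm have divergence $\lesssim T\epsilon^6$. Take $\epsilon$ to be a small multiple of $T^{-1/6}$ and apply the two-point bound. \qed

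\section{Examples}

\paragraph{Two states.}
Our results classify all systems with $n=2$. If two actions have different stationary distributions, then $\Risk_T(\calP_2)=\Theta(T^{-1/2})$. Otherwise $P(a)=\lambda_aI+(1-\lambda_a)\one\pi^\top$ with a common $\pi$. If $\pi$ is uniform, then $\{1\}$ and $\{2\}$ are twins. If every $\lambda_a$ is zero, the data depend only on $C^\top\pi$. In these two cases no algorithm is consistent. In every remaining case, Corollary \ref{cor:sums} and Theorem \ref{thm:gap} give
\[
\Risk_T(\calP_2)=\Theta(T^{-1/6}).
\]
(The support condition holds because the only irreducible $2\times2$ matrix violating it is the swap, whose stationary distribution is uniform.) In these cases three observations resolve the two-solution ambiguity found in \cite{AL}.

\paragraph{Twins and symmetry.}
For $P=\frac12(I+\one\pi^\top)$ with $\pi=\frac16(1,2,3)^\top$, no nontrivial permutation of the states preserves the dynamics. Yet $\{1,2\}$ and $\{3\}$ are twins. In the other direction,
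\[
P=\frac1{10}\begin{bmatrix}7&1&2\\1&6&3\\2&3&5\end{bmatrix}
\]
is invertible, has a uniform stationary distribution, and has no twins. Indeed, twins would have equal size, the diagonal entries distinguish the singletons, and complements of twins are twins. This one action therefore identifies every $C$.

\paragraph{The role of \eqref{N}.}
If $P=\one\pi^\top$ and $\pi$ has distinct subset sums, then there are no twins, but the data depend only on $C^\top\pi$. So \eqref{N} cannot be omitted from Theorem \ref{thm:main}.

\paragraph{The cost of the test.}
For rational dynamics satisfying \eqref{N}, deciding whether every $C$ is identifiable is coNP-complete. A proposed pair of twins can be verified in polynomial time, because equivalence of probabilistic automata can be \cite{Tzeng}. For hardness, take $P=\frac12(I+\one\pi^\top)$ with $\pi$ proportional to a given list of positive integers. Twins exist exactly when two distinct subsets of the list have the same sum, and deciding this is NP-complete \cite{WoYu}.

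\section{Conclusion and Future Work}

Under \eqref{N}, twins are the only obstacle to identifying every confusion matrix. Higher-order observations do improve on the second-order method. Order $2n-1$ can be necessary, and no algorithm identifies more than that order does. The worst-case rate is $T^{-1/(4n-2)}$, and it improves to $T^{-1/(4(n-r)+2)}$ when $r$ rows are separated.

Three questions remain open. We have no general combinatorial criterion for dynamics that violate \eqref{N}. We have not determined the exact exponent of each individual system when $n\ge3$. Finally, our constants are not optimized and our estimator fits exponentially many statistics, so it would be useful to know which dynamics admit efficient algorithms with the same rates.

\end{document}
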